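# Exact graph indices for vector search with nondegenerate kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph indices are widely used with non-metric similarities. The existing guarantees for general kernels either cover only queries that are themselves indexed, or allow a quadratic number of edges. We show that a first-order property of the kernel can take the place of a metric. Let the queries range over a bounded convex region of fixed dimension, and let the kernel be smooth in the query. Suppose that its gradient with respect to the query, evaluated at a random data point, has a bounded density. The kernel need not be symmetric or positive semidefinite, and an adversary may add any bias to each of the $n$ data points after seeing them all.

We construct two indices on which greedy search returns the exact best match of *every* query. The first adds $O(n/\log n)$ Euclidean routing nodes, has $O(n)$ edges, and answers each query with $O(\log n)$ score evaluations. The second has only the data points as nodes, works from every entry point, and has $O(n\log^2 n)$ edges in expectation. Without the gradient condition, an index of the second kind can require $\Omega(n^2)$ edges, even for random points in the plane and a polynomial kernel.

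## 1 Introduction

Retrieval systems often rank items by scores that are not distances. Inner products, divergences and learned similarities are all common, frequently with a per-item bias for popularity or quality. Graph indices such as HNSW (Malkov & Yashunin, 2020) and DiskANN (Subramanya et al., 2019) are attractive here because their search only compares scores. Their theory, however, mostly rests on the triangle inequality.

Tepper & Willke (2025) asked whether sparse graphs with formal guarantees exist for general kernels. Their Support Vector Graph leads greedy search from any node to the best match of an indexed query, provided that a dominance condition holds. It has no sparsity bound, and its bounded-degree variant loses the guarantee once the degree bound is active. This leaves a basic question open: for which kernels can a sparse graph answer all queries correctly, including unseen ones?

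In this work, we give a sufficient condition stated in terms of gradients. Queries lie in a compact convex set $Q\subset\mathbb R^d$. The data points $x_1,\dots,x_n$ may lie in any space, and point $i$ has the score
$$f_i(q)=K(q,x_i)+b_i ,$$
where $b_i\in\mathbb R$ is an arbitrary bias. Positive weights on a positive kernel reduce to this form by taking logarithms. Our condition is that the gradients $\nabla_qK(q,x_i)$ do not crowd into a convex set of small volume. It holds for random data whenever the mixed Hessian of $K$ has rank $d$.

Our contributions are as follows (the proofs are in the appendix). In this list, $d$ and the bound on the gradient density are fixed.

- We introduce the routing graph, on which greedy search finds the exact best match of every query with $O(\log n)$ evaluations, using $O(n)$ edges (Section 3). Both orders are optimal. The bounds do not depend on the size or precision of the biases.
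- We show that a pruning rule on the data alone is exact for every query and every entry point, with expected average out-degree $O(\log^2 n)$ (Section 4).
- We show that the latter result fails without the gradient condition, and that its average degree cannot be replaced by the maximum degree (Section 2).

These are results for low-dimensional query spaces, as their constants grow like $d^{O(d)}$.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $|A|$ for the volume of $A$, normalized so that the unit ball has volume 1. A symmetric set is symmetric about the origin. The symbol $C_d$ denotes a quantity of size $(2d)^{O(d)}$ that may change between occurrences. A *best match* of $q$ is an index $i$ maximizing $f_i(q)$. We assume $n\ge2$.

## 2 Graph indices for vector search with general kernels

A graph index is a directed graph whose nodes carry score functions on $Q$. It contains the data points and possibly some auxiliary nodes.

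> **Algorithm 1 (Greedy graph search).** Start at the entry point. If some out-neighbor has a strictly higher score at $q$ than the current node, move to an out-neighbor of highest score and repeat. Otherwise, return the current node.

**Definition 1 (Exact index).** A graph is *exact* from an entry point if, for every $q\in Q$, Algorithm 1 returns a best match of $q$, however ties are broken.

Navigability is the weaker property in which only indexed queries are considered. Euclidean data admit navigable graphs of degree $2^{O(d)}$ (Arya & Mount, 1993). For arbitrary distances without ties, $O(n^{3/2})$ edges suffice and nearly as many can be necessary (Diwan et al., 2024; Conway et al., 2025).

For unseen queries, approximate guarantees are known in doubling and Euclidean spaces (Indyk & Xu, 2023; Har-Peled et al., 2026), and with auxiliary nodes in high dimension (Daliri et al., 2026). Bhamidi et al. (2026) and Lu (2026) study greedy search on random points in metric spaces. Outside graph indices, Har-Peled & Kumar (2015) handle approximate search for distance-like functions.

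Exact search is harder. Morozov & Babenko (2018) show that the Delaunay graph of a similarity is exact if its Voronoi cells are always connected. That graph has linear expected size for uniform points in a Euclidean ball (Dwyer, 1991), but it can be complete in general. For worst-case inner products, the classical data structures with logarithmic query time use roughly $n^{\lfloor d/2\rfloor}$ space (Matoušek & Schwarzkopf, 1993).

Random data alone do not remove these difficulties.

**Proposition 1.** *Consider graphs that have only the data points as nodes and are exact from every entry point.*

*(a) There is a polynomial kernel for which $n$ uniform points in the unit square, without biases, require $\Omega(n^2)$ edges in expectation.*

*(b) For the inner product and $n$ uniform points in the unit ball of $\mathbb R^d$, $d\ge2$, there almost surely exist biases that force some node to have out-degree $n-1$.*

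### 2.1 From distances to gradients

In example (a), the scores that compete for the top all have nearly the same gradient. We now exclude this behavior.

**Assumption 1 (Smoothness).** The set $Q$ lies in the unit ball, and for all $i$ and $q,q'\in Q$,
$$\|\nabla f_i(q)\|\le1,\qquad \|\nabla f_i(q)-\nabla f_i(q')\|\le\|q-q'\|.$$

Any kernel with bounded first and second derivatives in $q$ satisfies this after rescaling. We keep this assumption throughout.

**Definition 2 (Spread gradients).** Let $m,D\ge1$. The gradients are *$(m,D)$-spread* if, for every $q\in Q$, every convex set of volume at most $1/m$ contains $\nabla f_i(q)$ for at most $D$ indices $i$.

This deterministic property does not involve the biases. It follows from a natural condition on the data distribution.

**Assumption 2 (Nondegeneracy).** The points $x_i$ are independent, and for some $\Phi\ge1$,
$$\Pr\big[\nabla_qK(q,x_i)\in A\big]\le\Phi\,|A|$$
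for all $i$, all $q\in Q$ and all measurable $A$. We write $\ell=\log_2(2\Phi n)$.

**Lemma 1.** *Under Assumptions 1 and 2, with probability at least $1-n^{-2}$, the gradients are $(m,D)$-spread with*
$$D=O(d\ell+d^2\log 2d),\qquad m\le C_d\Phi n/\ell,\qquad mD\le C_d\Phi n .$$

Two families of examples satisfy the assumptions.

*Kernels with a mixed Hessian of full rank.* Let the data have a bounded density on a compact set $X\subset\mathbb R^N$. Suppose that $K$ is $C^2$ near $Q\times X$ and that $\nabla_x\nabla_qK$ has rank $d$ there. Compactness and the inverse function theorem then give a finite $\Phi$. This is the local form of the twist condition in optimal transport (Villani, 2009). It covers inner products and the logarithms of the RBF and exponential dot-product kernels. It also covers Bregman divergences in either argument order, for $C^3$ generators with positive definite Hessian. The condition is stable under small $C^2$ perturbations and requires no finite-dimensional feature map.

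*Perturbed embeddings in high dimension.* Let $K(q,x)=\langle\psi(q),x\rangle$, where $\psi:Q\to\mathbb R^N$ has a 1-Lipschitz Jacobian with singular values in $[\kappa,1]$. Take arbitrary vectors of norm at most $1/2$, and add independent noise that is uniform in a ball of radius $\sigma\le1/2$. Then $\Phi\le(2\sqrt N/(\kappa\sigma))^d$, which is polynomial in the ambient dimension $N$.

## 3 The routing graph

We first replace the kernel by a convex set. Define
$$U(q)=\max_i f_i(q)+\|q\|^2,\qquad \varphi(y)=\max_{q\in Q}\ \langle q,y\rangle-U(q).$$
The quadratic term makes $U$ convex, a standard device in optimal transport. Let $\Omega\subset\mathbb R^d$ be the closed ball of radius 4 about the origin, and let
$$E=\{(y,t): y\in\Omega,\ t\ge\varphi(y)\}.$$
The *regret* of $p=(y,t)\in E$ at a query $q$ is
$$\Delta_p(q)=U(q)-\langle q,y\rangle+t .$$
It is nonnegative, affine in $p$, and increasing in $t$.

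**Lemma 2.** *(a) Each $\Delta_p$ is 1-strongly convex on $Q$, so it vanishes at no more than one query.*

*(b) If $i$ is a best match of $q$ and $\|z\|\le1$, then the point of the graph of $\varphi$ above $\nabla f_i(q)+2q+z$ lies in $E$ and has regret at most $\|z\|^2/2$ at $q$.*

The search will pass through points of $E$ with decreasing regret. To measure how deep a point lies in $E$, we use its Macbeath region (Macbeath, 1952) and the projection of that region:
$$W(p)=(E-p)\cap(p-E),\qquad B(p)=\pi W(p),\qquad\text{where }\pi(y,t)=y .$$
Both sets are compact, convex and symmetric. Set $\lambda=1/(20d^2)$. The *core* of $p=(y,t)$ is $y+\lambda B(p)$, a subset of $\Omega$.

Packing Macbeath regions is a classical technique (Ewald et al., 1970; Bárány & Larman, 1988). The closest construction to ours is that of Arya et al. (2017), who build a hierarchy of such regions for approximate polytope membership. Their levels are indexed by the distance to the boundary. We pack the *projected* regions and index the levels by their volume. This makes the number of levels independent of the biases and allows exact answers. The sets $B(p)$ are also related to the sections of Monge–Ampère theory (Caffarelli & Gutiérrez, 1996).

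**Lemma 3 (Nets).** *For $0<V\le|\Omega|$, there is a nonempty finite set $N\subset E$ such that:*

*(a) the cores of its points are pairwise disjoint, and $|B(p)|\ge V$ for all $p\in N$;*

*(b) for every $q\in Q$ and $p_0\in E$ with $|B(p_0)|\ge2V$, some $p\in N$ has $\Delta_p(q)\le\Delta_{p_0}(q)$.*

**Definition 3 (Routing graph).** Fix $m\ge1$. Let $V_j=4^{d-j}$, and let $J$ be the least integer with $4(56d^2)^dV_J\le1/m$. Level $N_0$ consists of the *root* $(0,\max_\Omega\varphi)$, for which $B=\Omega$. For $1\le j\le J$, level $N_j$ is the net of Lemma 3 with $V=V_j$.

The points of these levels are called *routers*. A router $p=(y,t)\in N_j$ has the score
$$\langle q,y\rangle-t-\|q\|^2-(J+1-j)\;=\;\max_if_i(q)-\Delta_p(q)-(J+1-j).\tag{1}$$
It *wins* at $q$ if it has the least regret in its level.

Fix an order on all nodes. For $j<J$, a router $p\in N_j$ points to the first winner of level $j+1$ at each query where $p$ wins. A router $p\in N_J$ points to the first best match of each query where $p$ wins. Data points have no out-edges.

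The score (1) equals $-\|q-y/2\|^2$ plus a constant. Hence every router is a biased Euclidean centroid, whatever the kernel. By Lemma 3(a), level $j$ has at most $4^j\lambda^{-d}$ routers. Since $4^J\le16(224d^2)^dm$, there are at most $C_dm$ routers in total.

### 3.1 Navigability

We must show that these edges are few. A winning router confines everything that beats it to a small neighborhood, and this neighborhood does not depend on the query.

**Lemma 4 (Localization).** *Let $p=(y,t)\in N_j$ win at $q$, and let $p^*=(y^*,t^*)\in E$ satisfy $\Delta_{p^*}(q)<\Delta_p(q)$. Then*
$$|B(p)|<4V_j,\qquad y^*-y\in8d^2B(p),\qquad B(p^*)\subseteq8d^2B(p).$$
*If $j<J$, the winners of level $j+1$ have strictly smaller regret than $p$.*

Together with Lemma 2, this confines the gradient of a best match at its own query. For a nonlinear kernel that is not enough, because gradients change with the query and Definition 2 concerns one query at a time. The next lemma closes this gap. If a router wins at two distant queries, then its region is wide in every direction, and that width absorbs the change in the gradients.

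**Lemma 5 (A common reference query).** *For each $p\in N_J$, there are a query $q_p$ and a convex set $A_p$ with $|A_p|\le1/m$ such that the following holds. Whenever $p$ wins at $q$ with positive regret, every best match $i$ of $q$ satisfies $\nabla f_i(q_p)\in A_p$.*

Lemmas 2–5 use only Assumption 1. Adding spread gradients gives our main result.

**Theorem 1.** *Suppose that Assumption 1 holds and the gradients are $(m,D)$-spread. For any biases, the routing graph is exact from its root. It has at most $C_dm$ routers, and every search takes $J+1\le\log_4(C_dm)$ steps. Routers have out-degree at most $D+1$ in the last level and at most $16(180d^4)^d+1$ in the other levels.*

**Corollary 1.** *Under Assumptions 1 and 2, the following holds with probability at least $1-n^{-2}$, simultaneously for all biases. There is an exact index with at most $C_d\Phi n/\ell$ routers and $C_d\Phi n$ edges, on which every query takes at most $C_d\ell$ score evaluations. Only $O(d\ell+d^2\log2d)$ of these evaluate $K$.*

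Both orders in $n$ are optimal for Euclidean data in $Q$, where every point is its own best match. All points must be reachable, which takes $n-1$ edges. A greedy search with at most $T$ evaluations has at most $2^T$ outcomes, so $T\ge\log_2n$.

The out-degree can also be reduced to two. Given a router with $k$ out-neighbors, create a copy $(a,s)$ of the $a$-th neighbor for each $1\le a\le s<k$, and let $(a,k)$ be the neighbor itself. Point the router to $(1,1)$, and point $(a,s)$ to $(a,s+1)$ and $(s+1,s+1)$. Scores are bounded on $Q$, so offsets common to each stage and level can make every step an improvement. The search then tracks the best of the first $s$ neighbors. In Corollary 1 this uses at most $C_d\Phi n\ell$ nodes and at most doubles the number of evaluations.

## 4 An exact graph on the data alone

We now return to the model of Tepper & Willke (2025), with no auxiliary nodes and an arbitrary entry point. For general kernels, Voronoi cells can be disconnected, so the guarantee for the Delaunay graph does not apply. We use a pruning rule with a random candidate order, in the spirit of Clarkson (1999).

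> **Algorithm 2 (Pruning in random order).** Order the data points uniformly at random, independently of the data and the biases. Add the edge $i\to j$ if, for some $q\in Q$, point $j$ is the first in this order with $f_j(q)>f_i(q)$.

Suppose that $Q$ and $K$ are described by polynomials of bounded degree. Each edge is then decided by a system of polynomial inequalities in $d$ variables, which takes polynomial time for fixed $d$ (Renegar, 1992).

The size of the graph depends on how many pairs can occupy the top two places. Call $(j,i)$ a *leading pair* of a set $S$ of data points if $i,j\in S$ and, for some $q\in Q$,
$$f_j(q)>f_i(q)\ge f_k(q)\qquad\text{for all }k\in S\setminus\{j\}.$$

**Lemma 6.** *Under Assumption 1, a set with $(m,D)$-spread gradients has at most $C_d\,mD^2$ leading pairs, for any biases.*

The proof applies Lemma 5 with one extra query coordinate, a form of the Cayley trick (Huber et al., 2000). Backwards analysis (Seidel, 1993) then gives the following.

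**Theorem 2.** *The graph built by Algorithm 2 is exact from every entry point. For each fixed query, the expected number of greedy steps is at most $1+\ln n$. Under Assumptions 1 and 2, with biases that may depend arbitrarily on the data, the expected number of edges is at most $C_d\Phi\,n\,\ell\log n$.*

Tepper & Willke (2025) suggest that the out-degree needed for navigation is governed by intrinsic dimension and not by $n$. Proposition 1 shows that this fails once all queries must be answered. Theorem 2 recovers it for nondegenerate kernels, on average over the nodes and up to a factor $\log^2n$.

## 5 Conclusions and future work

For queries of fixed dimension, smoothness and spread gradients suffice for sparse graph indices that are exact on every query. No metric, symmetry or positive definiteness is needed. The kernel itself is evaluated only on one short list, which a Euclidean graph selects.

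Three questions remain. First, we have not bounded the time needed to construct the routing graph. Second, we do not know whether the constants $d^{O(d)}$ can be reduced to $2^{O(d)}$. Third, we do not know whether the logarithmic factors in Theorem 2 are necessary.

## Appendix A. A primer on Macbeath regions

We use the following standard facts, with proofs for completeness.

**(F1)** *$B(y,t)$ grows with $t$. Moreover, $B((1-s)p+sp')\supseteq(1-s)B(p)+sB(p')$ for $p,p'\in E$ and $s\in[0,1]$.*

This holds because $E$ is convex and closed under upward translation.

**(F2)** *If $w\in W(p)$ and $0\le s<1$, then $(1-s)B(p)\subseteq B(p+sw)\subseteq(1+s)B(p)$. If $p$ lies on the graph of $\varphi$, so does $p+sw$.*

The first inclusion is (F1) with $p'=p+w$. If $w'\in W(p+sw)$, then
$$p\pm\frac{w'}{1+s}=\frac{(p+sw\pm w')+s(p-w)}{1+s}\in E,$$
which gives the second. Taking $w'=0$ writes $p$ as a convex combination of $p+sw$ and $p-w$. The function $t-\varphi(y)$ is concave and nonnegative on $E$, so if it vanishes at $p$, it vanishes at $p+sw$.

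**(F3)** *If $A\subseteq A'$ are symmetric convex bodies in $\mathbb R^d$, then $A'\subseteq d\,(|A'|/|A|)\,A$.*

Let $e\in\partial A$ and $re\in A'$ with $r>0$. Let $a$ be the $(d-1)$-dimensional Lebesgue measure of the projection of $A$ along $e$. Chords of $A$ parallel to $e$ have length at most $2\|e\|$, so $A$ has Lebesgue measure at most $2\|e\|a$. The chord length of $A'$ is a concave function on a set of measure at least $a$, and its maximum is at least $2r\|e\|$. Hence $A'$ has Lebesgue measure at least $2r\|e\|a/d$, and $r\le d|A'|/|A|$.

We also use Bernoulli's inequality in the form $(1-\frac1{2d})^d\ge\frac12$.

## Appendix B. Proofs

**Proof of Proposition 1.** In both parts, $Q$ is the unit ball.

(a) For $x=(\alpha,\beta)$, let $K(q,x)=-(q_2-\alpha q_1-\beta)^2$. Each score vanishes on a line and is negative elsewhere. With a fixed positive probability, lines $i$ and $j$ cross in the interior of $Q$. Almost surely, no third line passes through the crossing. At a nearby point of line $j$, only $j$ beats $i$, which forces the edge $i\to j$.

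(b) Let $b_i=-\|x_i-x_1\|/2$ and, for $i\ne1$, let $u_i=(x_i-x_1)/\|x_i-x_1\|$. Then $i$ beats $1$ exactly when $\langle q,u_i\rangle>1/2$. The $u_i$ are almost surely distinct. At $q=(1/2+\varepsilon)u_i$ with $\varepsilon>0$ small, only $i$ beats $1$, which forces the edge $1\to i$. ∎

**Proof of Lemma 1.** Let $\gamma=2e\,2^dd!$ and
$$k=\big\lceil\log_2\big(n^{d+3}(12d\gamma\Phi n)^d\big)\big\rceil .$$
Then $k\ge\max(d,\ell)$ and $k=O(d\ell+d^2\log2d)$. If $k\ge n$, take $m=1$ and $D=n$. Otherwise, let $v=k/(\gamma\Phi n)<1$.

Fix $q$, and suppose that $k+d+1$ gradients lie in a convex set of volume at most $v$. They are almost surely in general position. Choose $g_0,\dots,g_d$ among them spanning a simplex of largest volume. By Cramer's rule, the other $k$ lie in
$$\Big\{g_0+\textstyle\sum_{a=1}^dc_a(g_a-g_0):\ -1\le c_a\le1\Big\},$$
a set of volume at most $2^dd!\,v$. Conditioning on $g_0,\dots,g_d$ and summing over the indices, this event has probability at most
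$$n^{d+1}\binom nk(\Phi2^dd!\,v)^k\le n^{d+1}2^{-k}.$$

Take an $\varepsilon$-net of $Q$ with $\varepsilon=v/(4d)$ and at most $(3/\varepsilon)^d\le(12d\gamma\Phi n)^d$ points. With probability at least $1-n^{-2}$, the event occurs at no point of the net.

Now take any $q\in Q$ and any convex $A$ with $|A|\le v/2$. We may intersect $A$ with the unit ball. By Steiner's formula and the monotonicity of intrinsic volumes, the $\varepsilon$-neighborhood of $A$ has volume at most $|A|+(1+\varepsilon)^d-1\le v$. A gradient that lies in $A$ at $q$ lies in this neighborhood at the nearest net point. Hence $m=2/v$ and $D=k+d$ work. ∎

**Proof of Lemma 2.** By Assumption 1, each $f_i+\|\cdot\|^2$ is 1-strongly convex. So is their maximum $U$, which gives (a).

For (b), let $y^*=\nabla f_i(q)+2q$, so that $\|y^*+z\|\le4$. For all $q'\in Q$,
$$U(q')\ge U(q)+\langle y^*,q'-q\rangle+\tfrac12\|q'-q\|^2 .$$
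Therefore
$$\varphi(y^*+z)\le\langle q,y^*+z\rangle-U(q)+\max_{q'}\Big(\langle q'-q,z\rangle-\tfrac12\|q'-q\|^2\Big),$$
and the last maximum is at most $\|z\|^2/2$. ∎

**Proof of Lemma 3.** Call $y\in\Omega$ *eligible* if $|B(y,t)|\ge V$ for some $t$. The origin is eligible. We have
$$B(y,t)=\{z:\ y\pm z\in\Omega,\ \varphi(y+z)+\varphi(y-z)\le2t\},$$
so its volume is right-continuous in $t$. By (F1), it is also left-continuous for $t>\varphi(y)$. Above each eligible $y$ there is thus a lowest point $p(y)\in E$ with $|B(p(y))|\ge V$. Equality holds unless $p(y)$ lies on the graph of $\varphi$.

Let $N$ be a maximal family of points $p(y)$ with pairwise disjoint cores. It is finite by volume, and it satisfies (a).

*Step 1: for every eligible $y$, some $p(y')\in N$ has $y'-y\in3d\lambda B(p(y))$.*

By maximality, the core of $p=p(y)$ meets the core of some $p'=p(y')\in N$. Write $B=B(p)$, $B'=B(p')$ and $\rho=(1+\lambda)/(1-\lambda)$, and note that $\rho^d\le2$. Above a common point of the two cores lie $p+\lambda w$ and $p'+\lambda w'$, for some $w\in W(p)$ and $w'\in W(p')$.

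- If $p'+\lambda w'$ is not higher than $p+\lambda w$, then (F1) and (F2) give $B'\subseteq\rho B$.
- Otherwise they give $B\subseteq\rho B'$. In this case $p'+\lambda w'$ is off the graph, and by (F2) so is $p'$. Hence $|B'|=V\le|B|$, and (F3) gives $\rho B'\subseteq d\rho^dB$.

In both cases $B'\subseteq2dB$, so $y'-y\in\lambda(B+B')\subseteq3d\lambda B$.

*Step 2: property (b).*

Let $\mu=1/(4d)$ and $B_0=B(p_0)$. Choose $w\in W(p_0)$ minimizing the linear part of $p\mapsto\Delta_p(q)$. Since $W(p_0)$ is symmetric, each point $p_0+\mu(w+w')$ with $w'\in W(p_0)$ has regret at most $\Delta_{p_0}(q)$. By (F2) with $s=2\mu$, its projected region contains $(1-\frac1{2d})B_0$ and lies in $\frac32B_0$. In particular, that region has volume at least $V$.

Put $y_1=\pi(p_0+\mu w)$. It follows that every $y\in y_1+\mu B_0$ is eligible, with
$$\Delta_{p(y)}(q)\le\Delta_{p_0}(q),\qquad B(p(y))\subseteq\tfrac32B_0 .$$
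Step 1, applied to $y_1$, gives $p(y')\in N$ with $y'-y_1\in\frac92d\lambda B_0\subseteq\mu B_0$. This point satisfies (b). ∎

**Proof of Lemma 4.** Let $\eta=1/(2d)$ and $p'=p+\eta(p^*-p)$. Then $\Delta_{p'}(q)<\Delta_p(q)$. We claim that $|B(p')|<2V_j$. For $j\ge1$, this follows from Lemma 3(b) because $p$ wins. For $j=0$, it follows from $|B(p')|\le|\Omega|=V_0$.

By (F1), $B(p')$ contains $(1-\eta)B(p)$, whose volume is at least $|B(p)|/2\ge V_j/2$. Hence $|B(p)|<4V_j$, and (F3) gives $B(p')\subseteq4dB(p)$.

Both points $p'\pm\eta(p^*-p)$ lie on the segment from $p$ to $p^*$, so $\eta(y^*-y)\in B(p')$. Also, $\eta B(p^*)\subseteq B(p')$ by (F1). Dividing by $\eta$ gives the two inclusions.

Finally, $|B(p')|\ge V_j/2=2V_{j+1}$. By Lemma 3(b), the winners of level $j+1$ have regret at most $\Delta_{p'}(q)<\Delta_p(q)$. ∎

**Proof of Lemma 5.** Write $p=(y,t)$ and $B=B(p)$. If $p$ never wins with positive regret, there is nothing to prove. Otherwise, let $q_p$ be one query where it does.

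Let $q$ be any such query, let $i$ be a best match of $q$, and put
$$y^*=\nabla f_i(q)+2q,\qquad r(q)=\min\Big\{1,\sqrt{2\Delta_p(q)}\Big\}>0 .$$
For $\|z\|<r(q)$, Lemma 2(b) gives points of $E$ above $y^*\pm z$ with smaller regret than $p$. By Lemma 4, $|B|<4V_J$ and $y^*\pm z-y\in8d^2B$. Since $B$ is closed, convex and symmetric,
$$y^*-y\in8d^2B\qquad\text{and}\qquad\{z:\|z\|\le r(q)\}\subseteq8d^2B.\tag{2}$$
The second inclusion also holds with $q_p$ in place of $q$.

The function $\Delta_p$ is nonnegative and 1-strongly convex. Comparing with its value at the midpoint gives
$$\max\{\Delta_p(q),\Delta_p(q_p)\}\ge\|q-q_p\|^2/8 .$$
As $\|q-q_p\|\le2$, it follows that $\max\{r(q),r(q_p)\}\ge\|q-q_p\|/2$. By (2), the set $48d^2B$ contains the ball of radius $3\|q-q_p\|$.

The map $q\mapsto\nabla f_i(q)+2q$ is 3-Lipschitz. Therefore
$$\nabla f_i(q_p)\in A_p:=y-2q_p+56d^2B,$$
and $|A_p|\le4(56d^2)^dV_J\le1/m$. ∎

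**Proof of Theorem 1 and Corollary 1.** *Exactness.* The root wins at every query. Suppose that the search is at a winner $p\in N_j$ with $j<J$. By construction, some winner of level $j+1$ is an out-neighbor. Its regret is at most that of $p$, by Lemma 3(b) and $|B(p)|\ge V_j\ge2V_{j+1}$. By (1), its score is strictly higher, so the search moves to a winner of level $j+1$. A winner of level $J$ points to a best match, which has a strictly higher score by (1). The search therefore moves to a best match and stops.

*Degrees.* Fix $p=(y,t)\in N_j$. By Lemma 2(a), queries where $p$ has zero regret contribute at most one edge. Consider the queries where $p$ wins with positive regret.

If $j=J$, they contribute at most $D$ edges, by Lemma 5 and Definition 2.

If $j<J$, Lemma 2(b) with $z=0$ supplies a point of zero regret. By Lemma 4, the next winner then has strictly smaller regret than $p$. Applying Lemma 4 again, with that winner as $p^*$, shows that its core lies in $y+9d^2B(p)$. These cores are disjoint and have volume at least $\lambda^dV_j/4$. Their number is thus at most
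$$\frac{(9d^2)^d\cdot4V_j}{\lambda^dV_j/4}=16(180d^4)^d .$$

The numbers of routers and levels were bounded after Definition 3. The corollary follows from Lemma 1, whose event does not involve the biases. ∎

**Proof of Lemma 6.** Assume that there is a leading pair. Splitting the set at random shows that some partition into nonempty classes $S_0,S_1$ has $j\in S_0$ and $i\in S_1$ for at least a quarter of the leading pairs $(j,i)$. It suffices to count these pairs.

Let $u_a=\max_{k\in S_a}f_k$ for $a=0,1$. The difference $u_0-u_1$ is 2-Lipschitz, so its values lie in some interval $[c-2,c+2]$. On $Q\times[-2,2]$, define
$$F_k(q,\tau)=f_k(q)+a\,(c+\tau)\qquad\text{for }k\in S_a .$$
If $q$ witnesses the leading pair $(j,i)$, then both $j$ and $i$ are best matches of the lifted query $(q,\,u_0(q)-u_1(q)-c)$.

The functions $z\mapsto F_k(3z)/9$ satisfy Assumption 1 in dimension $d+1$. Their gradients are $(\nabla f_k,a)/3$ for $k\in S_a$. Build their routers with parameter $\hat m=C_dm$. There are at most $C_dm$ of them. Assign each pair to a last-level router that wins at its lifted query.

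*Pairs assigned with positive regret.* Suppose that $p$ receives such a pair. By Lemma 5, the convex set $3A_p$ meets both hyperplanes on which the last coordinate is 0 or 1. It thus contains a cone of height 1 over each of its two slices. Each slice has $d$-dimensional Lebesgue measure at most $d+1$ times the Lebesgue measure of $3A_p$. If the constant in $\hat m$ is large enough, both slices have volume at most $1/m$. At the reference query of $p$, each slice then contains at most $D$ gradients. Hence $p$ receives at most $D^2$ such pairs.

*Pairs assigned with zero regret.* By Lemma 2(a), these come from at most $C_dm$ queries $q$. At each of them, $j$ is the unique best match and $i$ attains $u_1(q)$. Let $H_q$ be the convex hull of the gradients at $q$ of the points of $S_1$ attaining $u_1(q)$. Cutting $H_q$ into slabs of volume at most $1/m$ shows that there are at most $(m|H_q|+1)D$ choices of $i$.

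The set $H_q+2q$ consists of subgradients at $q$ of the strongly convex function $u_1+\|\cdot\|^2$. These sets are disjoint for distinct $q$ and lie in the ball of radius 3. Hence $\sum_q|H_q|\le3^d$, and there are at most $C_dmD$ such pairs. ∎

**Proof of Theorem 2.** If $i$ is not a best match of $q$, then the first point that beats it at $q$ is an out-neighbor. The graph is therefore exact from every entry point.

That first point also beats all its predecessors in the order, so it is a strict record of the sequence of scores at $q$. Each greedy step thus reaches or passes a new record value. The expected number of strict records is at most $\sum_{s=1}^n1/s\le1+\ln n$.

To count edges, fix the data and the biases. Choose $i$ uniformly at random. For $1\le s\le n-1$, let $S$ consist of $i$ and the first $s$ other points, and let $j$ be the last of these. The edge $i\to j$ is present exactly when $(j,i)$ is a leading pair of $S$. The set $S$ is a uniform subset of size $s+1$, and given $S$, the ordered pair $(j,i)$ is uniform. Writing $P(S)$ for the number of leading pairs, the edge has probability $\mathbb E[P(S)]/(s(s+1))$.

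Now average over the data. Every fixed subset of size $s+1$ satisfies Assumptions 1 and 2. By Lemmas 1 and 6, with probability at least $1-(s+1)^{-2}$ it has $P(S)\le C_d\Phi(s+1)\ell$ for all biases. Otherwise, $P(S)\le(s+1)^2$. The expected number of edges is therefore at most
$$n\sum_{s=1}^{n-1}\frac{C_d\Phi(s+1)\ell+1}{s(s+1)}\le C_d\Phi\,n\,\ell\log n .\qquad∎$$
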